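\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\setlist{leftmargin=2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Jac}{\mathrm{D}}
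\newcommand{\Reduce}{\textnormal{\textsc{Reduce}}}

\title{A Sharp Regularity Threshold for Acceleration\\ under Hidden Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth function is hidden convex if it becomes convex after a change of
variables that the algorithm does not know. Gradient descent minimizes such
a function to accuracy $\eps$ in $\mathcal O(\eps^{-1})$ steps. We determine
how much H\"older regularity of the change of variables is needed for
acceleration. If its Jacobian is H\"older continuous with any exponent
$\nu>0$, a recursive momentum method needs only
$\widetilde{\mathcal O}(\eps^{-1/2})$ gradients, on any closed convex
domain. This matches the convex rate up to logarithms, however small $\nu$
is. At $\nu=0$ the gain disappears. For every $\theta>0$ there is a constant
$K$, independent of accuracy and dimension, such that every randomized
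first-order method needs $\Omega(\eps^{-1+\theta})$ queries to minimize
smooth functions $|c(x)|^2$, where $c$ is a diffeomorphism of distortion at
most $K$. The dimension-free complexity exponent therefore equals $1/2$ for
$0<\nu\leq1$ and jumps to $1$ at $\nu=0$. The upper bound rests on a local
inequality, and also accelerates Polyak--\L{}ojasiewicz problems that satisfy
this inequality without being globally hidden convex.
\end{abstract}

\paragraph{Keywords.}
Hidden convexity; Nesterov acceleration; oracle complexity; H\"older
continuity; bi-Lipschitz map; Polyak--\L{}ojasiewicz inequality.

\section{Introduction}

Consider the minimization of a smooth function over a closed convex set
$\cX\subset\R^d$:
\begin{equation}\label{eq:problem}
  \min_{x\in\cX}f(x),\qquad f=H\circ c,
\end{equation}
where $H$ is convex and $c$ is an invertible change of variables. The
algorithm can evaluate $f$ and $\nabla f$, but has no access to $H$ or $c$.
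Such \textit{hidden convex} problems occur in reinforcement learning, where
$c$ sends a policy to its occupancy measure, and in nonlinear least squares,
controller synthesis and revenue management \cite{NP06,ZKB20,FHH24}.

The standard algorithm for \eqref{eq:problem} is projected gradient descent.
Although $f$ is nonconvex, it reaches global accuracy $\eps$ after
$\mathcal O(\kappa)$ steps \cite[Theorem~4.4]{ZKB20}, where
\begin{equation}\label{eq:kappa}
  \kappa:=LD^2/\eps,
\end{equation}
$L$ is the Lipschitz constant of $\nabla f$, and $D$ is the radius of the
problem in the hidden coordinates. When $c$ is affine, Nesterov's method
needs only $\mathcal O(\sqrt\kappa)$ steps \cite{Nes04}. Whether this gain
survives for nonlinear $c$ should depend on how close $c$ is to an affine map
at small scales. The usual measure of this is a H\"older condition on the
Jacobian $J=\Jac c$:
\begin{equation}\label{eq:holder}
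  \norm{J(x)-J(y)}\leq L_c|x-y|^\nu,\qquad 0\leq\nu\leq1.
\end{equation}
For convex objectives with a $\nu$-H\"older gradient, the complexity
$\eps^{-2/(1+3\nu)}$ deteriorates gradually as $\nu$ decreases \cite{Nes15},
and one might expect a similar interpolation under \eqref{eq:holder}. In this
paper we show that there is none. Every positive $\nu$ gives the accelerated
exponent, and $\nu=0$ gives the exponent of gradient descent.

Nonlinear transformations of convex functions were studied by Nesterov and
Polyak \cite{NP06} for the cubic Newton method. We use the general formulation
of Fatkhullin, He and Hu \cite[Definition~1]{FHH24}, who analyze stochastic
gradient methods with and without momentum. With exact gradients their bounds
are of order $\eps^{-1}$, as are the best bounds of Fatkhullin, He, Lan and
Wolf \cite[Table~2]{FHLW25}, which allow functional constraints. The recent
Gauss--Newton bound in \cite[Section~6.2]{GN26} is of the same order and uses
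a stronger oracle. Smoothness of the reparametrization has been exploited in
online learning \cite{GLH22,BKP26} and in stochastic optimization
\cite{TPKO26}. For softmax policy optimization, \cite{CHLH24} proves an
accelerated asymptotic rate by an argument specific to that objective.

Hidden strong convexity implies the Polyak--\L{}ojasiewicz (PL) inequality
\cite[Proposition~2]{FHH24}, which by itself does not permit acceleration
\cite{YFL23}. Quasar-convexity \cite{HSS20} and gradient aiming conditions
\cite{Her26} can restore it by requiring the negative gradient to be aligned
with the straight segment to a minimizer. A hidden convex function may have
curved valleys, in which this alignment fails.

Our algorithm is built from inexact proximal steps with the relative error
test of Solodov and Svaiter \cite{SS99}, as in the accelerated method of
Monteiro and Svaiter \cite{MS13}; see also \cite{LMH15}. Its momentum weights
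and their analysis adapt the gradient-norm methods of Kim and Fessler
\cite{KF21} and Lee, Park and Ryu \cite{LPR21}. The difficulty is that momentum
accumulates errors \cite{DGN14}. In our analysis, $N$ momentum steps tolerate
a relative violation of convexity of order $N^{-3}$, so only a constant number
of steps is allowed on a ball of constant radius. Each step, however, is a
proximal problem on a ball about $N$ times smaller. There the violation is
smaller by a factor $N^{-\nu}$, which allows $N^{1+\nu/6}$ steps. This
recursion reaches plain gradient steps after
$\mathcal O(\nu^{-1}\log\log\kappa)$ levels, and we arrange that each level
loses only a constant factor.

The lower bound uses the framework of chain functions and random rotations
\cite{NY83,WS16,CDHS20}. In the chain of Carmon, Duchi, Hinder and Sidford
\cite{CDHS20}, the ratio between the largest gradient and the guaranteed
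gradient grows like the square root of the chain length. Bounded distortion
requires a bounded ratio, which we obtain from a self-similar chain.

\paragraph{Contributions.}

\begin{itemize}
\item
For every $\nu\in(0,1]$, Theorem~\ref{thm:upper} solves \eqref{eq:problem}
with
\[
  C_\nu\sqrt{\kappa\,(1+D/r)}\;\log^{C/\nu}(16+\kappa)
\]
gradients, where $r$ is the length scale below which $c$ is nearly affine. The
bound is dimension-free, and all gradients are evaluated at feasible points.
\item
The proof uses a local form of convexity, in which the error is proportional
to the gradient (Definition~\ref{def:local}). Under this condition alone,
Theorem~\ref{thm:stationary} finds a $\tau$-stationary point with
$\widetilde{\mathcal O}(\tau^{-3/2})$ gradients. With a PL inequality of
constant $\mu$, the dependence on the condition number becomes
$\widetilde{\mathcal O}(\sqrt{L/\mu})$ (Corollary~\ref{cor:PL}).
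\item
For $\nu=0$, Theorem~\ref{thm:lower} gives the lower bound $\kappa^{1-\theta}$
for every $\theta>0$. It holds for randomized algorithms, without constraints,
for $H(u)=|u|^2$, and for maps $c$ whose distortion depends only on $\theta$.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:setup} states the assumptions and derives their local
consequences. Section~\ref{sec:upper} contains the accelerated rates
(Section~\ref{sec:rates}), the algorithm (Section~\ref{sec:algorithm}) and the
proofs (Section~\ref{sec:proofs}). Section~\ref{sec:lower} treats the endpoint
$\nu=0$, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Assumptions}\label{sec:setup}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\norm\cdot$ for the operator norm
and $\Pi$ for the projection onto $\cX$. A \emph{pair} of a differentiable
function $\phi$ is $(x,g)\in\cX\times\R^d$ such that $g-\nabla\phi(x)$ lies in
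the normal cone of $\cX$ at $x$, that is,
\[
  \ip{g-\nabla\phi(x)}{y-x}\leq0\qquad\text{for all }y\in\cX.
\]
If $\cX=\R^d$, this just means $g=\nabla\phi(x)$. The \emph{distortion} of a
bi-Lipschitz map is the product of the Lipschitz constants of the map and its
inverse. Until Section~\ref{sec:lower}, $C$ denotes a universal constant and
$C_\nu$ a constant depending only on $\nu$.

We fix a starting point $x_0\in\cX$ and a minimizer $x^\star$, and put
$f^\star=f(x^\star)$.

\begin{assumption}[Smooth objective]\label{ass:smooth}
The gradient $\nabla f$ is $L$-Lipschitz on $\cX$.
\end{assumption}

\begin{assumption}[Hidden convexity]\label{ass:hidden}
We have $f=H\circ c$, where $c(\cX)$ is convex and $H$ is convex on $c(\cX)$.
There are $\mu_c,D>0$ such that
\begin{align}
  |c(x)-c(y)|&\geq\mu_c|x-y| &&\text{for all }x,y\in\cX,\label{eq:expanding}\\
  |c(x)-c(x^\star)|&\leq\mu_cD &&\text{whenever }f(x)\leq f(x_0).\notag
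\end{align}
\end{assumption}

\begin{assumption}[H\"older Jacobian]\label{ass:holder}
The map $c$ is continuously differentiable, and \eqref{eq:holder} holds on
$\cX$ for some $\nu\in[0,1]$ and $L_c>0$. For $\nu>0$ we set
$r:=(\mu_c/L_c)^{1/\nu}$.
\end{assumption}

\begin{remark}[The endpoint $\nu=0$]
A $C^1$ diffeomorphism of $\R^d$ with distortion at most $K$ satisfies
Assumption~\ref{ass:holder} with $\nu=0$ and $L_c=2K\mu_c$, where $1/\mu_c$ is
the Lipschitz constant of its inverse.
\end{remark}

For $\nu>0$, the regularity of $c$ enters only through the following property
of $f$.

\begin{definition}[Local relative convexity]\label{def:local}
The function $f$ is \emph{$(\nu,r)$-convex} if, for every pair $(x,g)$ of $f$
and every $y\in\cX$ with $|y-x|\leq r$,
\begin{equation}\label{eq:local}
  f(y)\geq f(x)+\ip g{y-x}-\Big(\frac{|y-x|}r\Big)^{\nu}|g|\,|y-x|.
\end{equation}
\end{definition}

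Parts (ii) and (iii) of the next lemma are the gradient domination
inequalities of \cite[Proposition~2]{FHH24}. We include them because they
follow from the same computation as (i).

\begin{lemma}[Consequences of hidden convexity]\label{lem:consequences}
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:holder} hold with $\nu>0$.
\begin{enumerate}[label=(\roman*)]
\item The function $f$ is $(\nu,r)$-convex.
\item Every pair $(x,g)$ of $f$ with $f(x)\leq f(x_0)$ satisfies
$f(x)-f^\star\leq D|g|$.
\item If $H$ is $\mu_H$-strongly convex, then, with $\mu=\mu_H\mu_c^2$,
\begin{equation}\label{eq:PL}
  |g|^2\geq2\mu\,(f(x)-f^\star)\qquad\text{for every pair $(x,g)$ of $f$}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a pair $(x,g)$ and $y\in\cX$. Put $\delta=|c(y)-c(x)|$ and
$x_t=c^{-1}((1-t)c(x)+tc(y))$, so that $|x_t-x|\leq t\delta/\mu_c$. Smoothness
and the definition of a pair give
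$f(x_t)-f(x)\geq\ip g{x_t-x}-\mathcal O(t^2)$. By convexity of $H$, with
$\mu_H=0$ in parts (i) and (ii),
\begin{equation}\label{eq:path}
  f(y)-f(x)-\frac{\mu_H}2\delta^2
  \geq\limsup_{t\downarrow0}\frac{\ip g{x_t-x}}t
  \geq-\frac{|g|\delta}{\mu_c}.
\end{equation}
Taking $y=x^\star$ gives (ii), and maximizing over $\delta$ gives (iii). For
(i), let $v=y-x$. By \eqref{eq:expanding} and \eqref{eq:holder},
\[
  \mu_c|x_t-x-tv|\leq|c(x_t)-c(x+tv)|
  =t\,\Big|\int_0^1\big(J(x+sv)-J(x+stv)\big)v\,\mathrm ds\Big|
  \leq tL_c|v|^{1+\nu}.
\]
Inserting this in the first inequality of \eqref{eq:path} proves
\eqref{eq:local}.
\end{proof}

\begin{remark}[Overparametrized models]\label{rem:overparam}
Invertibility is not needed for \eqref{eq:local} and \eqref{eq:PL}. Let
$\cX=\R^d$, let $H$ be differentiable and $\mu_H$-strongly convex on $\R^m$,
and let $c:\R^d\to\R^m$ satisfy \eqref{eq:holder} and the tangent kernel
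condition $JJ^\top\succeq\mu_c^2\Id$ of \cite{LZB22}. Then
$|\nabla H(c(x))|\leq|\nabla f(x)|/\mu_c$. This gives \eqref{eq:PL}. It also
gives \eqref{eq:local} when combined with
$f(y)\geq f(x)+\ip{\nabla H(c(x))}{c(y)-c(x)}$ and a first-order expansion
of~$c$.
\end{remark}

\section{Upper Bounds}\label{sec:upper}

\subsection{Accelerated rates for every positive H\"older exponent}
\label{sec:rates}

Our first theorem shows that the power of $\kappa$ does not depend on $\nu$.

\begin{theorem}[Acceleration under hidden convexity]\label{thm:upper}
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:holder} hold with
$\nu\in(0,1]$, and let $\kappa=LD^2/\eps\geq1$. A deterministic algorithm,
given $x_0,L,D,\nu,r,\eps$, finds $x\in\cX$ with $f(x)-f^\star\leq\eps$ using
at most
\begin{equation}\label{eq:upper}
  C_\nu\sqrt{\kappa\,(1+D/r)}\;\log^{C/\nu}(16+\kappa)
\end{equation}
projections and evaluations of $\nabla f$ on $\cX$.
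\end{theorem}

\begin{remark}[Optimality of the exponent]\label{rem:optimal}
Take $c$ to be the identity. A $\mu$-strongly convex function with
$f(x_0)-f^\star\leq2\eps$ satisfies Assumption~\ref{ass:hidden} with
$D^2=4\eps/\mu$, so that $\kappa=4L/\mu$. A method using $o(\sqrt\kappa)$
queries could be restarted to halve the gap repeatedly. This would contradict
the classical lower bound $\Omega(\sqrt{L/\mu}\,\log(1/\eps))$ for
deterministic first-order methods \cite{NY83,Nes04}. The dependence of
\eqref{eq:upper} on $\kappa$ is thus optimal up to logarithms.
\end{remark}

Theorem~\ref{thm:upper} follows from a bound for finding small gradients,
which requires no global structure.

\begin{theorem}[Small gradients]\label{thm:stationary}
Let $f$ be $(\nu,r)$-convex with $\nu\in(0,1]$, let
Assumption~\ref{ass:smooth} hold, and let $f(x_0)-\inf_\cX f\leq\Delta$. For
every $\tau>0$, a deterministic algorithm finds a pair $(x,g)$ of $f$ with
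$f(x)\leq f(x_0)$ and $|g|\leq\tau$ using at most
\begin{equation}\label{eq:stationary}
  C_\nu\Big(1+\frac{\sqrt{L\Delta}}\tau\sqrt{1+\frac\Delta{r\tau}}\,\Big)
  \log^{C/\nu}\Big(16+\frac{L\Delta}{\tau^2}\Big)
\end{equation}
projections and evaluations of $\nabla f$ on $\cX$.
\end{theorem}

For fixed problem parameters, \eqref{eq:stationary} is
$\widetilde{\mathcal O}(\tau^{-3/2})$, whereas general smooth functions need
$\Omega(\tau^{-2})$ gradients \cite{CDHS20}. Restarting gives an accelerated
linear rate.

\begin{corollary}[Acceleration under a PL inequality]\label{cor:PL}
In the setting of Theorem~\ref{thm:stationary}, suppose that \eqref{eq:PL}
holds with $0<\mu\leq L$. Then accuracy $\eps\leq\Delta/2$ is reached with at
most
\[
  C_\nu\sqrt{\frac L\mu}\,
  \Big[\log\frac\Delta\eps+\Big(\frac\Delta{\mu r^2}\Big)^{1/4}\Big]
  \log^{C/\nu}\Big(16+\frac L\mu\Big)
\]
projections and gradient evaluations.
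\end{corollary}

The corollary covers hidden strongly convex functions and the smooth models of
Remark~\ref{rem:overparam}. The scale $r$ contributes only a term that does
not depend on the accuracy.

\subsection{Proximal pairs and the recursive algorithm}\label{sec:algorithm}

The algorithm works with approximate proximal points whose quality is
certified by an exact pair. We call a pair $(p,\xi)$ of $\phi$
\emph{$\eta$-proximal at $y\in\R^d$} if
\begin{equation}\label{eq:prox}
  |\eta\xi+p-y|\leq\tfrac12|p-y|.
\end{equation}
We associate with it the length $\ell:=|p-y|$ and the slope $t:=\ell/\eta$.
The triangle inequality and the square of \eqref{eq:prox} give
\begin{equation}\label{eq:prox-facts}
  \frac t2\leq|\xi|\leq\frac{3t}2,\qquad
  \ip\xi{y-p}\geq\frac\eta2|\xi|^2+\frac{3\ell^2}{8\eta}
  \geq\max\Big\{\frac{t\ell}2,\frac{\sqrt3}2|\xi|\ell\Big\}.
\end{equation}
For a short step, two gradients produce such a pair.

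\begin{lemma}[Initial pair]\label{lem:initial}
Let $\nabla\phi$ be $(2\eta)^{-1}$-Lipschitz on $\cX$, and set
\[
  \bar y=\Pi y,\qquad p=\Pi(y-\eta\nabla\phi(\bar y)),\qquad
  \xi=(y-p)/\eta+\nabla\phi(p)-\nabla\phi(\bar y).
\]
Then $(p,\xi)$ is $\eta$-proximal at $y$, and
$|p-y|\leq\frac52|y-x|+\eta|g|$ for every pair $(x,g)$ of $\phi$.
\end{lemma}

\begin{proof}
The optimality condition of the projection shows that $(p,\xi)$ is a pair.
Since $p\in\cX$, we have $|\eta\xi+p-y|\leq\frac12|p-\bar y|\leq\frac12|p-y|$.
A pair $(x,g)$ satisfies $x=\Pi(x+\eta g-\eta\nabla\phi(x))$. As $\Pi$ is
nonexpansive, $|p-x|\leq\frac32|y-x|+\eta|g|$.
\end{proof}

Longer steps are obtained by repeated doubling. The next lemma shows that each
doubling needs only a constant-factor reduction of a gradient norm.

\begin{lemma}[Doubling]\label{lem:doubling}
Let $(p,\xi)$ be $\eta$-proximal at $y$, with $\ell>0$. Suppose that a pair
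$(p',\xi')$ of $\phi$ satisfies
\begin{equation}\label{eq:doubling}
  \Big|\xi'+\frac{p'-y}{2\eta}\Big|\leq\frac t{40},\qquad
  \ip{\xi'-\xi}{p'-p}\geq-\frac{t\ell}4.
\end{equation}
Then $(p',\xi')$ is $2\eta$-proximal at $y$.
\end{lemma}

\begin{proof}
We have $|2\eta\xi'+p'-y|\leq\ell/20$, so it suffices to show
$|p'-y|\geq\ell/10$. If this fails, then $|\xi'|\leq3t/40$ and
$|p'-p|\leq11\ell/10$. Writing $p'-p=(y-p)+(p'-y)$ and using
\eqref{eq:prox-facts},
\[
  \ip{\xi'-\xi}{p'-p}\leq\Big(\frac{33}{400}-\frac12+\frac3{20}\Big)t\ell
  <-\frac{t\ell}4,
\]
which contradicts \eqref{eq:doubling}.
\end{proof}

\paragraph{The recursion.}
The routine $\Reduce(\phi,\lambda,\tau,x_0,g_0,N)$ takes a pair $(x_0,g_0)$ of
$\phi$ with $|g_0|\leq\tau$ and seeks a pair $(x,g)$ with $|g|\leq\tau/40$.
Here $x_0$ is the starting point of the call, $1/\lambda$ is the order of the
regularization in $\phi$, and the real number $N$ is the \emph{level}.

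To \emph{double at level $N$} a pair $(p,\xi)$ of $\phi$ that is
$\eta$-proximal at $y$, we call
\begin{equation}\label{eq:call}
  \Reduce\Big(\phi+\frac{|\cdot-y|^2}{4\eta},\ 2\eta,\ t,\ p,\
  \xi+\frac{p-y}{2\eta},\ N\Big).
\end{equation}
The input vector has norm at most $t$ by \eqref{eq:prox}. If the output is
$(p',g')$, the doubled pair is $(p',\xi')$ with $\xi'=g'-(p'-y)/(2\eta)$. It
is again a pair of $\phi$.

The routine $\Reduce$ is defined as follows.
\begin{enumerate}
\item Set $\eta_0=(2L+4/\lambda)^{-1}$. Let $I\geq0$ be the least integer for
which $\eta:=2^I\eta_0\geq\lambda/N^2$, and set
$n=\lceil2400\sqrt{\lambda/\eta}\,\rceil$. Define
\[
  m_k=n-k+13,\qquad A_k=\frac1{m_k(m_k+1)},\qquad
  a_k=A_k-A_{k-1},\qquad b_k=\frac{n-k}{4A_{k-1}}.
\]
\item Set $G_0=0$. For $k=1,\ldots,n$, extrapolate to
$y_k=x_{k-1}-\eta b_kG_{k-1}$. Compute the $\eta_0$-proximal pair of $\phi$ at
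$y_k$ from Lemma~\ref{lem:initial}, and double it $I$ times at level
$N^{1+\nu/6}$. Call the result $(x_k,g_k)$, and set $G_k=G_{k-1}+a_kg_k$.
\item As soon as an initial or doubled pair $(p,\xi)$ in step~2 has
$|\xi|\leq\tau/40$, stop and return it.
\end{enumerate}

Let $N_0=C_0^{1/\nu}$, where $C_0$ is a sufficiently large universal constant.
A call is \emph{admissible} if $(x_0,g_0)$ is a pair of $\phi$ with
$|g_0|\leq\tau$, if $\phi=f+q$ for a quadratic $q$ with $\nabla^2q=\alpha\Id$,
and if
\begin{equation}\label{eq:admissible}
  1\leq\lambda\alpha\leq2,\qquad N\geq N_0,\qquad
  \Big(1+\frac{|\nabla q(x_0)|}\tau\Big)\Big(\frac{\lambda\tau}r\Big)^\nu
  \leq N^{-3}.
\end{equation}
The gradient of $q$ appears because the error in \eqref{eq:local} is
proportional to the gradient of $f$, which can be large where that of $\phi$
is small.

\begin{proposition}[Recursive gradient reduction]\label{prop:reduce}
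Let $f$ be $(\nu,r)$-convex and satisfy Assumption~\ref{ass:smooth}. An
admissible call returns a pair $(x,g)$ of $\phi$ with
\[
  |g|\leq\tau/40,\qquad|x-x_0|\leq2\lambda\tau,
\]
using at most $\sqrt{L\lambda+2}\,\log^{C/\nu}(L\lambda+16)$ gradients and as
many projections.
\end{proposition}

\subsection{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
A call makes further calls only if $N^2<\lambda/\eta_0=2(L\lambda+2)$. These
have a smaller value of $\lambda$ and level $N^{1+\nu/6}$. The depth of the
recursion is therefore at most
\begin{equation}\label{eq:depth}
  C\nu^{-1}\log\log(L\lambda+16),
\end{equation}
and by induction we may assume the proposition for admissible inner calls.
Dividing lengths by $\lambda\tau$ and function values by $\lambda\tau^2$, we
normalize $\lambda=\tau=1$. Then $N^{-2}\leq\eta\leq1/4$ and $r\geq N^3$.

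\medskip\noindent\textbf{Approximate convexity.}
Let $\cB=\{x\in\cX:|x-x_0|\leq200\}$, and let $(x,g)$ be a pair of $\phi$ with
$x\in\cB$. Then $(x,g-\nabla q(x))$ is a pair of $f$, and
\[
  |g-\nabla q(x)|\leq|g|+|\nabla q(x_0)|+400
  \leq400(1+|g|)(1+|\nabla q(x_0)|).
\]
Put $\omega=400^2N^{-3}$. For large $C_0$ we have $\omega\leq10^{-8}\eta$. By
\eqref{eq:local} and \eqref{eq:admissible}, for every $u\in\cB$,
\begin{equation}\label{eq:approx}
  \phi(u)\geq\phi(x)+\ip g{u-x}+\tfrac12|u-x|^2-\omega(1+|g|)|u-x|.
\end{equation}
We need three consequences. Adding \eqref{eq:approx} for two pairs with points
in $\cB$ gives
\begin{equation}\label{eq:monotone}
  \ip{g-g'}{x-x'}\geq|x-x'|^2-\omega(2+|g|+|g'|)|x-x'|.
\end{equation}
Applying it at $(x_0,g_0)$ gives, for $u\in\cB$,
\begin{equation}\label{eq:growth}
  \phi(u)-\phi(x_0)\geq\tfrac12|u-x_0|^2-2|u-x_0|\geq-2.
\end{equation}
If $|g|>1/40$, then $1+|g|\leq1640|g|^2$. Since $|u-x|\leq400$, it follows in
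this case that
\begin{equation}\label{eq:absorbed}
  \phi(x)-\phi(u)\leq\ip g{x-u}+\frac\eta{16}|g|^2.
\end{equation}

Put $s=4\sqrt\eta\leq2$. We show by induction that, whenever step $k$ is
started,
\begin{equation}\label{eq:invariant}
  |x_{k-1}-x_0|\leq4,\qquad|y_k-x_{k-1}|\leq s,\qquad\eta|g_{k-1}|\leq s.
\end{equation}
This holds for $k=1$.

\medskip\noindent\textbf{The inner calls.}
Assume \eqref{eq:invariant}. We claim that the successive pairs in step $k$
are $2^i\eta_0$-proximal at $y_k$ and have length $\ell\leq16s$. For $i=0$
this follows from Lemma~\ref{lem:initial}. Let $(p,\xi)$ be such a pair that
is about to be doubled. Then $|\xi|>1/40$, so $t>1/60$. Also $I\geq1$, so
$\eta<2N^{-2}$.

Mark the parameters of the call \eqref{eq:call} with primes. They satisfy
$\lambda'\alpha'=1+\lambda'\alpha\leq2$ and
\[
  \lambda'\tau'=2\ell\leq\frac CN,\qquad
  1+\frac{|\nabla q'(p)|}{\tau'}\leq\frac32+60|\nabla q(p)|
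  \leq C(1+|\nabla q(x_0)|).
\]
The product in \eqref{eq:admissible} for this call is thus at most
$CN^{-3-\nu}\leq(N^{1+\nu/6})^{-3}$, because $N^\nu\geq C_0$. The call is
admissible.

Its output satisfies the first condition in \eqref{eq:doubling} and
$|p'-p|\leq4\ell$. Hence $\ell':=|p'-y_k|\leq5\ell$ and $|\xi'|\leq3t$.
Moreover $|p'-x_0|\leq81s+4$, so $p'\in\cB$. By \eqref{eq:monotone} and
$t>1/60$,
\[
  \ip{\xi'-\xi}{p'-p}\geq-500\,\omega t\ell\geq-t\ell/4.
\]
Lemma~\ref{lem:doubling} shows that $(p',\xi')$ is proximal with twice the
step. Let $t'$ be its slope, and suppose that $\ell'>16s$. Then
$t'\geq\ell'/\eta\geq16\max\{1,|g_{k-1}|\}$. From \eqref{eq:prox-facts} and
\eqref{eq:invariant},
\[
  \ip{\xi'-g_{k-1}}{p'-x_{k-1}}
  \leq\Big(-\frac12+\frac3{32}+\frac{17}{256}\Big)t'\ell'<-\frac{t'\ell'}4.
\]
By \eqref{eq:monotone}, the same quantity is at least $-4\omega t'\ell'$. This
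contradiction proves the claim. In particular, all points produced in step $k$
lie in $\cB$.

\medskip\noindent\textbf{Energy dissipation.}
Suppose that step $k$ ends without returning. Write $\phi_k=\phi(x_k)$ and
\[
  w_k=y_k-x_{k-1}=-\eta b_kG_{k-1},\qquad d_k=y_k-x_k,\qquad
  \cK_k=\frac{\eta b_k}{2a_k}|G_k|^2.
\]
The weights satisfy
\[
  a_k=\frac{2A_{k-1}}{m_k},\qquad a_kb_k\leq\frac12,\qquad A_k\leq2A_{k-1},
\]
and $b_k/a_k$ is nonincreasing in $k$. Therefore
\[
  \cK_k-\cK_{k-1}\leq\frac{\eta b_k}{2a_k}\big(|G_k|^2-|G_{k-1}|^2\big)
  \leq-\ip{g_k}{w_k}+\frac\eta4|g_k|^2.
\]
On the other hand, \eqref{eq:absorbed} and \eqref{eq:prox-facts} give
\[
  \phi_k-\phi_{k-1}\leq\ip{g_k}{w_k-d_k}+\frac\eta{16}|g_k|^2
  \leq\ip{g_k}{w_k}-\frac{7\eta}{16}|g_k|^2.
\]
Adding these inequalities and summing over the steps so far yields
\[
  \phi_k+\cK_k+\frac\eta8\sum_{i=1}^k|g_i|^2\leq\phi_0.
\]
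By \eqref{eq:growth}, we get $|x_k-x_0|\leq4$, $\cK_k\leq2$ and
$\eta|g_k|^2\leq16$. For $k<n$, also $|w_{k+1}|^2\leq\eta\cK_k\leq2\eta$. This
proves \eqref{eq:invariant} for $k+1$.

\medskip\noindent\textbf{The last gradient.}
Suppose that all $n$ steps end without returning. Apply \eqref{eq:absorbed} at
$(x_k,g_k)$, once with $u=x_{k-1}$ and weight $A_{k-1}$, and once with $u=x_n$
and weight $a_k$:
\begin{multline*}
  A_k(\phi_k-\phi_n)-A_{k-1}(\phi_{k-1}-\phi_n)\\
  \leq A_{k-1}\ip{g_k}{x_k-x_{k-1}}+a_k\ip{g_k}{x_k-x_n}
  +\frac\eta8A_{k-1}|g_k|^2.
\end{multline*}
Summation by parts gives
$\sum_ka_k\ip{g_k}{x_k-x_n}=-\sum_k\ip{G_{k-1}}{x_k-x_{k-1}}$. Hence
\begin{equation}\label{eq:summed}
  -A_0(\phi_0-\phi_n)\leq\sum_{k=1}^n
  \Big[\ip{A_{k-1}g_k-G_{k-1}}{w_k-d_k}+\frac\eta8A_{k-1}|g_k|^2\Big].
\end{equation}
Put $W_k=b_kA_{k-1}/(2a_k)=m_kb_k/4$. The four terms of the inner product
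satisfy
\begin{align*}
  A_{k-1}\ip{g_k}{w_k}
  &\leq-\eta W_k\big(|G_k|^2-|G_{k-1}|^2\big)+\frac\eta4A_{k-1}|g_k|^2,\\
  -A_{k-1}\ip{g_k}{d_k}
  &\leq-A_{k-1}\Big(\frac\eta2|g_k|^2+\frac3{8\eta}|d_k|^2\Big),\\
  -\ip{G_{k-1}}{w_k}&=\eta b_k|G_{k-1}|^2,\\
  \ip{G_{k-1}}{d_k}
  &\leq\frac\eta{A_{k-1}}|G_{k-1}|^2+\frac{A_{k-1}}{4\eta}|d_k|^2.
\end{align*}
With $m=m_k$, the definition of the weights gives
\[
  W_{k-1}-W_k-b_k
  =\frac{(m+1)(m+2)}{16}\big[(m+3)(m-12)-(m+4)(m-13)\big]=\frac1{A_{k-1}}.
\]
The $k$th summand in \eqref{eq:summed} is therefore at most
\[
  \eta W_{k-1}|G_{k-1}|^2-\eta W_k|G_k|^2-\frac\eta8A_{k-1}|g_k|^2.
\]
The first two terms telescope, and $G_0=0$. Using \eqref{eq:growth} and
$A_{n-1}=1/210$, we obtain
\[
  |g_n|^2\leq\frac{8A_0(\phi_0-\phi_n)}{\eta A_{n-1}}
  \leq\frac{3360}{\eta n^2}<\frac1{1600}.
\]
This contradicts the stopping rule. So the call returns a pair $(x,g)$ with
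$x\in\cB$ and $|g|\leq1/40$. Applying \eqref{eq:monotone} to this pair and
$(x_0,g_0)$ gives $|x-x_0|\leq2$.

\medskip\noindent\textbf{The cost.}
We now undo the normalization. Suppose that every inner call costs at most
$P\sqrt{L\lambda'+2}$ gradients, where $P\geq1$. Since $L\eta_0\leq1/2$, the
present call costs at most
\[
  n\Big(2+P\sum_{i=1}^I\sqrt{2^iL\eta_0+2}\Big)
  \leq CPn2^{I/2}\leq CP\sqrt{\lambda/\eta_0}\leq CP\sqrt{L\lambda+2}.
\]
Each level multiplies $P$ by a universal constant, and \eqref{eq:depth} gives
the stated bound.
\end{proof}

At the top of the recursion we use proximal steps without momentum, doubling
each one until it reaches a prescribed length.

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Set
\[
  r_0=\frac r5(2N_0^3)^{-1/\nu},\qquad
  \rho=\min\{r_0,\Delta/\tau\},\qquad
  \bar\rho=\max\{\rho,\tau/(3L)\}.
\]
A \emph{round} with center $y\in\cX$ computes the $(2L)^{-1}$-proximal pair
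$(p,\xi)$ of $f$ at $y$ from Lemma~\ref{lem:initial}. It doubles this pair at
level $N_0$ as long as $|\xi|>\tau$ and $\ell<\rho$. If the final pair has
$|\xi|\leq\tau$, we output it. Otherwise we start a new round with center $p$.
The first center is $x_0$.

Every call is admissible, since the product in \eqref{eq:admissible} equals
$\frac32(2\ell/r)^\nu$. As before, its output satisfies $|p'-p|\leq4\ell$ and
$|\xi'|\leq3t$. Adding \eqref{eq:local} for the two pairs gives
\[
  \ip{\xi'-\xi}{p'-p}\geq-18(4\ell/r)^\nu t\ell\geq-t\ell/4.
\]
By Lemma~\ref{lem:doubling}, all pairs of the round are proximal. A pair with
step $\eta$ is doubled only if $\eta\leq3\ell/(2|\xi|)<3\rho/(2\tau)$. Summing
a geometric series in Proposition~\ref{prop:reduce}, a round costs at most
$CP\sqrt{L\bar\rho/\tau}$ gradients, where $P=\log^{C/\nu}(16+L\Delta/\tau^2)$.

The final pair of a round satisfies
\begin{equation}\label{eq:descent}
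  f(p)\leq f(y)-\tfrac12|\xi|\ell.
\end{equation}
If there was no doubling, this follows from the descent lemma, which gives
$f(p)\leq f(y)-\frac32L\ell^2$, and from $|\xi|\leq3L\ell$. Otherwise
$\ell\leq5r_0$, and it follows from \eqref{eq:local} at $(p,\xi)$ and
\eqref{eq:prox-facts}.

Every round except the last ends with $|\xi|>\tau$ and $\ell\geq\bar\rho$. By
\eqref{eq:descent}, there are at most $1+2\Delta/(\tau\bar\rho)$ rounds. The
total cost is at most
\[
  CP\Big(\sqrt{\frac{L\bar\rho}\tau}
  +\frac{\sqrt{L\Delta}}\tau\sqrt{\frac\Delta{\tau\rho}}\,\Big)
  \leq CP\Big(1+\frac{\sqrt{L\Delta}}\tau\sqrt{1+\frac\Delta{\tau r_0}}\,\Big),
\]
which is \eqref{eq:stationary}.
\end{proof}

It remains to convert small gradients into small function values.

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:PL}]
For the theorem, note that $|x_0-x^\star|\leq D$. One projected gradient step
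with step size $1/L$ then gives a point with value at most
$\min\{f(x_0),f^\star+LD^2\}$. Put $\Delta_i=2^{-i}LD^2$. As long as
$\Delta_i>\eps$, apply Theorem~\ref{thm:stationary} from the current point
with gap bound $\Delta_i$ and $\tau=\Delta_i/(2D)$. By
Lemma~\ref{lem:consequences}(ii), the new gap is at most $\Delta_{i+1}$. Stage
$i$ costs at most $C_\nu2^{i/2}\sqrt{1+D/r}\,\log^{C/\nu}(16+\kappa)$, and
$2^i<\kappa$. Summation proves \eqref{eq:upper}.

For the corollary, take $\Delta_i=2^{-i}\Delta$ and $\tau=\sqrt{\mu\Delta_i}$.
By \eqref{eq:PL}, each stage halves the gap bound. Its cost is at most
$C_\nu\sqrt{L/\mu}\,[1+(\Delta_i/(\mu r^2))^{1/4}]\log^{C/\nu}(16+L/\mu)$.
Summing over $i<\log_2(\Delta/\eps)$ completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{The bi-Lipschitz endpoint}

A first-order algorithm chooses each query as a measurable function of its
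random seed and of the values and gradients seen so far. Its output counts as
a query. The next theorem shows that bounded distortion cannot replace
H\"older continuity, even for the simplest outer function.

\begin{theorem}[Lower bound under bounded distortion]\label{thm:lower}
For every $\theta\in(0,1)$ there are constants $K$ and $\kappa_0$ with the
following property. Let $L,D,\eps>0$ satisfy $\kappa=LD^2/\eps\geq\kappa_0$,
and let $d$ be sufficiently large in terms of $\kappa$ and $\theta$. For every
randomized first-order algorithm there is a $C^1$ diffeomorphism $c$ of $\R^d$,
with distortion at most $K$, such that:
\begin{enumerate}[label=(\roman*)]
\item $f=|c|^2$ satisfies Assumptions~\ref{ass:smooth} and~\ref{ass:hidden}
with $\cX=\R^d$ and $x_0=0$;
\item with probability at least $1/2$, each of the first $\kappa^{1-\theta}$
queries $x$ has $f(x)-f^\star>\eps$.
\end{enumerate}
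\end{theorem}

\begin{remark}[The complexity exponent]
Theorem~\ref{thm:lower} rules out every bound $C(K)\kappa^p$ with a fixed
$p<1$, whatever the function $C(K)$. Together with gradient descent,
Theorem~\ref{thm:upper} and Remark~\ref{rem:optimal}, it shows that the
infimum of the achievable exponents of $\kappa$ is $1$ for $\nu=0$ and $1/2$
for every $\nu\in(0,1]$.
\end{remark}

\subsection{A self-similar chain with bounded gradient ratio}

Fix an integer $B\geq2$, and put
\[
  R=40\sqrt B,\qquad\Lambda=8R^2=12800B.
\]
In this section, $C$, $\gamma$ and the constants in $\mathcal O(\cdot)$ are
positive and depend only on $B$. Let $\chi$ be smooth and nonincreasing, with
$\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\leq2$.

We work in $\R^d$ with $n\leq d$ distinguished coordinates. For
$V\subset\{1,\ldots,n\}$, let
\[
  E_V(x)=\sum_{i\notin V}x_i^2-\sum_{i\in V}x_i|x_i|.
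\]
This function is homogeneous of degree two, and $|\nabla E_V(x)|=2|x|$. We
also use
\[
  u(t)=\begin{cases}0,&t\leq0,\\-2t^2,&0\leq t\leq2,\\8-8t,&t\geq2,\end{cases}
  \qquad\text{so that}\qquad
  t^2+u(t)=\begin{cases}-t|t|,&t\leq2,\\(t-4)^2-8,&t\geq2.\end{cases}
\]
A function is \emph{$k$-blind} if, on the set
\[
  Q_k=\{x:x_i\leq0\text{ for }k<i\leq n\},
\]
its value is determined by $|x|$ and the coordinates $x_i$ with
$i\leq\min\{k+1,n\}$.

The next lemma removes the critical point of $E_V$ by a change inside the unit
ball. The construction splits this point into critical points of the same form
and treats them recursively on disjoint balls. Because the balls are disjoint,
the gradient bounds do not deteriorate with the depth.

\begin{lemma}[Self-similar chain]\label{lem:chain}
There are $\gamma_0,\Gamma_0,L_0>0$, depending only on $B$, with the following
property. Let $a,j\geq0$ be integers with $e:=a+B^j\leq n$, and suppose that
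$V\cap\{a+1,\ldots,e\}=\{e\}$. Then there is $h\in C^1(\R^d)$ such that:
\begin{enumerate}[label=(\roman*)]
\item $h(x)=E_V(x)$ for $|x|\geq1$;
\item $\gamma_0\leq|\nabla h(x)|\leq\Gamma_0$ for $|x|\leq1$;
\item $\nabla h$ is $L_0\Lambda^j$-Lipschitz;
\item $h$ is $k$-blind for every $a\leq k\leq n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$, take $h=E_V-\frac1{10}x_e\chi(2|x|)$. On $|x|\leq1/2$ we have
$\partial_eh\leq-1/10$. On $1/2\leq|x|\leq1$ we have $|\nabla h|\geq1/2$. The
other properties are immediate. Now let $j\geq1$.

\medskip\noindent\textbf{Splitting the critical point.}
Put $e_i=a+iB^{j-1}$ for $0\leq i\leq B$, and
\[
  F(x)=E_V(x)+\chi(|x|/R)\sum_{i=1}^{B-1}u(x_{e_i}).
\]
Let $\mathcal P$ be the set of points $p$ with $p_{e_i}\in\{0,4\}$ for
$1\leq i<B$ and all other coordinates zero. For $|x|\leq R$, we have
$|\nabla F(x)|=2\dist(x,\mathcal P)$. The sum in the definition of $F$ is
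$8\sqrt B$-Lipschitz and vanishes at zero, so $|\nabla(F-E_V)|\leq40\sqrt B=R$.
Hence $|x|\leq|\nabla F(x)|\leq3|x|$ for $|x|\geq R$.

The open balls of radius $2$ about the points of $\mathcal P$ are disjoint and
contained in $\{|x|<R\}$. On the ball about $p$,
\begin{equation}\label{eq:model}
  F(x)=F(p)+E_{V_p}(x-p),\qquad
  V_p:=V\cup\{e_i:1\leq i<B,\ p_{e_i}=0\}.
\end{equation}

\medskip\noindent\textbf{Matching the outer scale.}
Since $4R^2<\Lambda$, there is a smooth function $\varrho$ on $(0,\infty)$
with $\varrho'>0$, $\varrho(s)=s^2$ for $s\leq2R$, and $\varrho(s)=s^2/\Lambda$
for $s\geq\Lambda$. Put $\widetilde F(x)=\varrho(|x|)|x|^{-2}F(x)$. Then
$\widetilde F=F$ for $|x|\leq2R$, and $\widetilde F=E_V/\Lambda$ for
$|x|\geq\Lambda$.

For $s=|x|\geq2R$ we have $F=E_V$. By homogeneity, the radial part of
$\nabla\widetilde F$ is $\varrho'(s)/(2s)$ times that of $\nabla E_V$, and the
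tangential part is $\varrho(s)/s^2$ times that of $\nabla E_V$. Consequently
$|\nabla\widetilde F|$ lies between two positive constants on
$\{|x|\leq\Lambda,\ \dist(x,\mathcal P)\geq1\}$. These constants, and the
Lipschitz constant of $\nabla\widetilde F$, depend only on $B$. We fix
$\gamma_0,\Gamma_0,L_0$ so that they cover these bounds and the case $j=0$.

\medskip\noindent\textbf{Inserting the smaller chains.}
For $p\in\mathcal P$, let $i\in\{1,\ldots,B\}$ be the first index with
$p_{e_i}=0$. Then $V_p\cap\{e_{i-1}+1,\ldots,e_i\}=\{e_i\}$. Let $h_p$ be
given by the induction hypothesis for $(e_{i-1},j-1,V_p)$. Define
$\widehat F(x)=F(p)+h_p(x-p)$ for $|x-p|<2$, and $\widehat F=\widetilde F$
elsewhere. By \eqref{eq:model}, this changes $\widetilde F$ only on the unit
balls about $\mathcal P$. Finally, set $h(x)=\widehat F(\Lambda x)/\Lambda$.
Since $\nabla h(x)=\nabla\widehat F(\Lambda x)$, properties (i)--(iii) follow.

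For (iv), fix $k\geq a$. On $Q_k$, the function $\widetilde F$ is determined
by $|x|$ and $x_1,\ldots,x_k$. If the ball of radius $2$ about $p$ meets
$Q_k$, then $p$ is supported on the first $k$ coordinates. For $x\in Q_k$, the
distance $|x-p|$ is then determined by $|x|$ and $x_1,\ldots,x_k$, and
$x-p\in Q_k$. Also $e_{i-1}\leq k$, because either $i=1$ or $p_{e_{i-1}}=4$.
Thus $h_p$ is $k$-blind, and so are $\widehat F$ and $h$.
\end{proof}

For randomized algorithms, the later coordinates must remain hidden whenever
they are small, with either sign. One auxiliary coordinate achieves this.

\begin{lemma}[Robust chain]\label{lem:robust}
Let $n=B^j$. There is $\delta_1>0$, depending only on $B$ and $j$, such that
for every $d>n$ there is a function $h(z)=|z|^2+U(z)$ on $\R^d$ with the
following properties:
\begin{enumerate}[label=(\roman*)]
\item $U$ vanishes for $|z|\geq80$, $|U|+|\nabla U|\leq C$, and $\nabla h$ is
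$L_1$-Lipschitz with $L_1=C\Lambda^j\geq1$;
\item $|\nabla h(z)|\geq\gamma$ whenever $|z_n|\leq2$;
\item $h$ is even in $z_{n+1}$;
\item for $0\leq k<n$, on the set $\{|z_i|<\delta_1\text{ for }k<i\leq n\}$,
the value $h(z)$ is determined by $|z|$ and $z_1,\ldots,z_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_0$ be given by Lemma~\ref{lem:chain} in $\R^{d+1}$, with $a=0$ and
$V=\{n\}$. Put $U_0=h_0-E_V+\chi(|x|/40)u(x_n)$. The function $|x|^2+U_0$
equals $h_0$ on the unit ball. For $1\leq|x|\leq40$ and $|x_n|\leq2$, its
gradient has norm $2|x|$. For $|x|\geq40$, its gradient has norm at least
$|x|$, as in the preceding proof. Its gradient is therefore bounded away from
zero on $\{|x_n|\leq2\}$.

Let $\mathbf 1\in\R^d$ be the indicator vector of the first $n$ coordinates.
For small $s,\delta_1>0$ and $|z|<100$, define
\[
  T(z)=\Big(z-\delta_1\mathbf 1,\ \sqrt{s^2+2\delta_1\ip{\mathbf 1}z}\,\Big),
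  \qquad\text{so that}\qquad|T(z)|^2=|z|^2+n\delta_1^2+s^2.
\]
Set $U=U_0\circ T$. It vanishes for $|z|\geq80$, and we extend it by zero. For
fixed $s$, the map $T$ converges in $C^2$ to $z\mapsto(z,s)$ as
$\delta_1\to0$, uniformly in $d$. Since $U_0$ is $n$-blind, it is even in
every coordinate after the $n$th, and $\partial_{d+1}U_0(z,0)=0$. Choosing
first $s$ and then $\delta_1$ small gives (i)--(iii). The map $T$ sends the
set in (iv) into $Q_k$, which proves (iv).
\end{proof}

\subsection{Proof of the lower bound}

We now append one more hidden coordinate, along which the minimizer is far
away. The resulting function is flat in this coordinate on the hyperplane that
the algorithm explores. Since the chain has no small gradients there, a shear
of bounded distortion makes the function uniformly increasing along rays from
its minimizer.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
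Choose $B$ so that $\log B/\log\Lambda>1-\theta$. Let $n=B^j$, where $j$ is
specified at the end, and take $h$ from Lemma~\ref{lem:robust}. Write
$z=(x,y)$, where $y=z_{n+1}$ and $x$ collects the other coordinates.

\medskip\noindent\textbf{The objective.}
Let $\delta=\gamma_1/L_1$, where the constant $\gamma_1>0$ is small, and let
the constant $Y$ be large. Both depend only on $B$. Until $Y$ is fixed, the
other constants do not depend on it. Define
\begin{gather*}
  \sigma(y)=y\chi(|y|/\delta),\qquad\Psi(z)=1-\chi(|z_n|),\\
  f(z)=h(z)+Y^2-\chi\Big(\frac{|z|}{60Y}\Big)
  \Big[2Y\big(y-\sigma(y)\big)+\sigma(y)\Psi(z)\Big].
\end{gather*}
We have $|\sigma|\leq2\delta$, $-4\leq\sigma'\leq1$ and
$|\sigma''|\leq C/\delta$. Hence $\nabla f$ is $C\Lambda^j$-Lipschitz once $Y$
is fixed.

\medskip\noindent\textbf{The shear.}
Let $v(x)=\nabla_xh(x,0)$. By Lemma~\ref{lem:robust}(ii)--(iii), there is a
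constant $\gamma_2>0$ such that
\begin{equation}\label{eq:theta0}
  \gamma_2\leq\frac{|v(x)|^2}{1+|v(x)|^2}+\Psi(x,0)\leq2
  \qquad\text{for every }x.
\end{equation}
Let $X$ be the convolution of $v/(1+|v|^2)$ with a smooth probability density
supported in the ball of radius $\delta$. Then $|X|\leq1/2$ and
$\norm{\Jac X}\leq L_1$. Define
\[
  S(x,y)=\big(x-\sigma(y)X(x),\,y\big),\qquad\phi=f\circ S,\qquad
  w=(x,y-Y).
\]
For $\gamma_1\leq1/8$ we have $\norm{\sigma\Jac X}\leq1/4$. Thus $S$ is a
diffeomorphism with $\norm{\Jac S}+\norm{(\Jac S)^{-1}}\leq C$. We claim that,
for large fixed $Y$ and all $z$,
\begin{equation}\label{eq:radial}
  \ip w{\nabla\phi(z)}\geq\gamma|w|^2,\qquad|\nabla\phi(z)|\leq C|w|.
\end{equation}

First let $|y|\geq2\delta$. There $\sigma=0$, and
\[
  \phi(z)=|w|^2+U(z)+2Yy\big(1-\chi(|z|/(60Y))\big).
\]
On the support of $U$ we have $|w|\geq Y-80$. The last term has gradient of
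norm at most $10Y$ and vanishes unless $|w|\geq59Y$. For large $Y$, it follows
that $|\nabla\phi-2w|\leq|w|$, which gives \eqref{eq:radial}.

Now let $|y|\leq2\delta$. In this layer, terms containing a derivative of
$\chi(|z|/(60Y))$ or of $\Psi$ contribute $\mathcal O(\delta)$ to $\nabla f$.
Since $\nabla_x\phi=(\Id-\sigma\Jac X)^\top\nabla_xf(Sz)$,
\begin{equation}\label{eq:x-part}
  |\nabla_x\phi-2x|\leq|x|/2+C.
\end{equation}
Put $\Theta=\ip{\nabla_xh(Sz)}{X(x)}+\Psi(Sz)$. It differs by
$\mathcal O(L_1\delta)=\mathcal O(\gamma_1)$ from an average of the expression
in \eqref{eq:theta0}. Evenness of $h$ gives $|\partial_yh|\leq2\gamma_1$. If
$|x|\leq30Y$, the cutoff equals one, and for small $\gamma_1$,
\begin{align*}
  \partial_y\phi&=-2Y(1-\sigma')-\sigma'\Theta+\mathcal O(\gamma_1)\\
  &=-\Theta-(1-\sigma')(2Y-\Theta)+\mathcal O(\gamma_1)\leq-\gamma_2/2.
\end{align*}
For every $x$, the same differentiation gives
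$|\partial_y\phi|\leq10Y+C\leq11Y$. Together with \eqref{eq:x-part}, these
bounds yield
\[
  \ip w{\nabla\phi}\geq\frac32|x|^2-C|x|+
  \begin{cases}\gamma_2Y/4,&|x|\leq30Y,\\-12Y^2,&|x|>30Y.\end{cases}
\]
For large $Y$, the right-hand side is at least $|x|^2+1$. Fix such a $Y$, with
also $\sup|U|<Y^2/2$. Since $Y/2\leq|w|\leq|x|+2Y$ in the layer,
\eqref{eq:radial} follows.

\medskip\noindent\textbf{The hidden coordinates.}
Near $w=0$ we have $\phi=|w|^2$. Integrating \eqref{eq:radial} along rays
gives $\gamma|w|^2/2\leq\phi\leq C|w|^2/2$. Define
\[
  \Xi(z)=\sqrt{\phi(z)}\,\frac w{|w|},\qquad c=\Xi\circ S^{-1}.
\]
The map $\Xi$ equals $w$ near $w=0$ and is a bijection on each ray. With
$\hat w=w/|w|$,
\[
  \Jac\Xi=\frac{\sqrt\phi}{|w|}\,(\Id-\hat w\hat w^\top)
  +\hat w\,(\nabla\sqrt\phi)^\top.
\]
This matrix is block triangular for the splitting
$\hat w^\perp\oplus\R\hat w$. By \eqref{eq:radial}, it is bounded, and its
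diagonal blocks are positive scalars bounded away from zero. Hence $c$ is a
$C^1$ diffeomorphism, and the Lipschitz constants of $c$ and $c^{-1}$ are
bounded in terms of $B$ alone. This defines $K$. Finally,
$|c|^2=\phi\circ S^{-1}=f$ and $f^\star=0$.

\medskip\noindent\textbf{The random rotation.}
Let $\delta_2=\min\{\delta,\delta_1,1\}$. For $0\leq k<n$, consider the open
set
\[
  \Omega_k=\{|z_i|<\delta_2\text{ for }k<i\leq n+1\}\cup\{|z|>120Y\}.
\]
On $\Omega_k$ we have $f=h+Y^2>Y^2/2$, and $f$ is determined by $|z|$ and
$z_1,\ldots,z_{k+1}$.

Let $O$ be a uniformly random orthogonal matrix with columns $o_1,\ldots,o_d$,
and run the algorithm on $z\mapsto f(O^\top z)$. Call its $k$th query $z^k$
\emph{uninformed} if $O^\top z^k\in\Omega_{k-1}$. The value and gradient at an
uninformed query are determined by $z^k$ and $o_1,\ldots,o_k$. By induction,
on the event that all earlier queries are uninformed, $z^k$ coincides with a
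function $\hat z^k$ of the seed and $o_1,\ldots,o_{k-1}$. Given these, each
$o_i$ with $i\geq k$ is uniform on the unit sphere of a subspace of dimension
at least $d-n$. Chebyshev's inequality gives
\[
  \mathbb P\big(|\hat z^k|\leq120Y,\ |\ip{o_i}{\hat z^k}|\geq\delta_2\big)
  \leq\frac{(120Y)^2}{\delta_2^2(d-n)}.
\]
Take a union bound over $k\leq n$ and $k\leq i\leq n+1$. For large $d$, the
first $n$ queries are all uninformed with probability at least $1/2$. By
averaging, the same holds for some fixed $O$. On this event, all $n$ queries
have value greater than $Y^2/2$.

\medskip\noindent\textbf{Scaling.}
The rotated function has the same smoothness and distortion as $f$. Since
$f(0)\leq2Y^2$, it satisfies Assumption~\ref{ass:hidden} with radius
$D_0=\sqrt2\,Y/\mu_c\leq C$. With accuracy $\eps_0=Y^2/2$, its parameter
\eqref{eq:kappa} is at most $C_1\Lambda^j$, where $C_1$ depends only on $B$.
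Let $j$ be the largest integer with $C_1\Lambda^j\leq\kappa$. Rescale lengths
and values so that $D_0$ becomes $D$ and $\eps_0$ becomes $\eps$. This
preserves the distortion and the form $|c|^2$, and makes the gradient
$L$-Lipschitz. For $\kappa\geq\kappa_0$,
\[
  n=B^j\geq\Big(\frac\kappa{C_1\Lambda}\Big)^{\log B/\log\Lambda}
  \geq\kappa^{1-\theta},
\]
which proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the first-order complexity exponent of smooth hidden convex
optimization for every H\"older exponent of the hidden Jacobian. Any positive
exponent gives the accelerated convex rate up to logarithms, because proximal
subproblems live on smaller balls, where the change of variables is closer to
affine. A bi-Lipschitz map need not improve on small balls, and the
self-similar instance shows that the exponent of gradient descent is then the
best possible in general.

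We have not optimized the constants, which are large, and we do not know
whether the logarithmic factors in Theorem~\ref{thm:upper} are necessary. The
exponent for a given fixed distortion, in particular one close to $1$, also
remains open.

\begin{thebibliography}{TPKO26}
\small

\bibitem[BKP$^+$26]{BKP26}
A.~Barakat, A.~Kontogiannis, V.~Pollatos, I.~Panageas, and A.~Varvitsiotis.
Online learning on hidden-convex losses via algorithmic equivalence: Optimal
regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

\bibitem[CDHS20]{CDHS20}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
\emph{Mathematical Programming}, 184, 2020.

\bibitem[CHLH24]{CHLH24}
Y.-J. Chen, N.-C. Huang, C.-P. Lee, and P.-C. Hsieh.
Accelerated policy gradient: On the convergence rates of the Nesterov momentum
for reinforcement learning. In \emph{ICML}, 2024.

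\bibitem[DGN14]{DGN14}
O.~Devolder, F.~Glineur, and Y.~Nesterov.
First-order methods of smooth convex optimization with inexact oracle.
\emph{Mathematical Programming}, 146, 2014.

\bibitem[FHH24]{FHH24}
I.~Fatkhullin, N.~He, and Y.~Hu.
Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

\bibitem[FHLW25]{FHLW25}
I.~Fatkhullin, N.~He, G.~Lan, and F.~Wolf.
Global solutions to non-convex functional constrained problems with hidden
convexity. arXiv:2511.10626, 2025.

\bibitem[GLH22]{GLH22}
U.~Ghai, Z.~Lu, and E.~Hazan.
Non-convex online learning via algorithmic equivalence.
In \emph{NeurIPS}, 2022.

\bibitem[GN26]{GN26}
Accelerated Gauss--Newton methods: Uniform optimality with inexact, sketched
and stochastic linearizations. Preprint, arXiv:2612.45365.

\bibitem[Her26]{Her26}
J.~Hermant.
Acceleration for Polyak--\L{}ojasiewicz functions with a gradient aiming
condition. arXiv:2602.10022, 2026.

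\bibitem[HSS20]{HSS20}
O.~Hinder, A.~Sidford, and N.~Sohoni.
Near-optimal methods for minimizing star-convex functions and beyond.
In \emph{COLT}, 2020.

\bibitem[KF21]{KF21}
D.~Kim and J.~A. Fessler.
Optimizing the efficiency of first-order methods for decreasing the gradient
of smooth convex functions.
\emph{Journal of Optimization Theory and Applications}, 188, 2021.

\bibitem[LMH15]{LMH15}
H.~Lin, J.~Mairal, and Z.~Harchaoui.
A universal catalyst for first-order optimization. In \emph{NeurIPS}, 2015.

\bibitem[LPR21]{LPR21}
J.~Lee, C.~Park, and E.~K. Ryu.
A geometric structure of acceleration and its role in making gradients small
fast. In \emph{NeurIPS}, 2021.

\bibitem[LZB22]{LZB22}
C.~Liu, L.~Zhu, and M.~Belkin.
Loss landscapes and optimization in over-parameterized non-linear systems and
neural networks. \emph{Applied and Computational Harmonic Analysis}, 59, 2022.

\bibitem[MS13]{MS13}
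R.~D.~C. Monteiro and B.~F. Svaiter.
An accelerated hybrid proximal extragradient method for convex optimization
and its implications to second-order methods.
\emph{SIAM Journal on Optimization}, 23, 2013.

\bibitem[Nes04]{Nes04}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Nes15]{Nes15}
Y.~Nesterov.
Universal gradient methods for convex optimization problems.
\emph{Mathematical Programming}, 152, 2015.

\bibitem[NP06]{NP06}
Y.~Nesterov and B.~T. Polyak.
Cubic regularization of Newton method and its global performance.
\emph{Mathematical Programming}, 108, 2006.

\bibitem[NY83]{NY83}
A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[SS99]{SS99}
M.~V. Solodov and B.~F. Svaiter.
A hybrid approximate extragradient-proximal point algorithm using the
enlargement of a maximal monotone operator.
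\emph{Set-Valued Analysis}, 7, 1999.

\bibitem[TPKO26]{TPKO26}
A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets.
LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

\bibitem[WS16]{WS16}
B.~Woodworth and N.~Srebro.
Tight complexity bounds for optimizing composite objectives.
In \emph{NeurIPS}, 2016.

\bibitem[YFL23]{YFL23}
P.~Yue, C.~Fang, and Z.~Lin.
On the lower bound of minimizing Polyak--\L{}ojasiewicz functions.
In \emph{COLT}, 2023.

\bibitem[ZKB$^+$20]{ZKB20}
J.~Zhang, A.~Koppel, A.~S. Bedi, C.~Szepesv\'ari, and M.~Wang.
Variational policy gradient method for reinforcement learning with general
utilities. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\end{document}
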